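# The Round Complexity of Alternating Methods for Sparse CCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse canonical correlation analysis (CCA) is often computed by alternating between two views of the data. We ask whether any method can use fewer alternations. Each view is held by a party with unlimited computing power. The parties exchange arbitrary messages of bounded length, and must reach a point no worse than a given start with nonpositive objective. For the $\ell_{2,1}$-penalized model with $r$ canonical pairs, we prove that $\Theta(r/\eta)$ rounds are necessary and sufficient, in the worst case, to reach a point that neither view can improve by more than $\eta$. For fixed $r$, reaching an $\epsilon$-stationary point takes $\Theta(\epsilon^{-2})$ rounds, where steps are measured by their effect on the canonical variates. A variant of the alternating manifold proximal gradient method attains this bound. The lower bounds hold for all randomized protocols, even with messages exponentially long in the sample size, on instances with exponentially many features. For one canonical pair, we lose a factor $\log^3(1/\epsilon)$ and allow messages whose length is the number of features times a fixed power of $\epsilon$.

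## 1 Introduction

Canonical correlation analysis [12] relates two sets of measurements taken on the same subjects. The data are two matrices $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$, called views. One seeks $A\in\mathbb R^{p\times r}$ and $B\in\mathbb R^{q\times r}$ such that the variates $XA$ and $YB$ have orthonormal columns and are as correlated as possible. When $p$ and $q$ exceed $n$, even pure noise yields perfect sample correlations, so the coefficients must be regularized.

**Sparse CCA** does this by penalizing the rows of $A$ and $B$. We study the model of Chen, Ma, Xue and Zou [9]:

$$
\min\ F(A,B):=-\operatorname{Tr}(A^\top X^\top YB)+\tau\|A\|_{2,1}+\tau\|B\|_{2,1},\quad
\text{s.t. } A^\top X^\top XA=B^\top Y^\top YB=I_r. \tag{1.1}
$$

Here $\tau>0$, and $\|A\|_{2,1}$ is the sum of the Euclidean norms of the rows of $A$. Unequal penalty weights can be absorbed by rescaling $Y$. For $r=1$ the penalty is the $\ell_1$ norm.

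The alternating manifold proximal gradient method (A-ManPG) of [9] updates $A$ and $B$ in turn. It reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. This leaves much apparent room for improvement. Each view could solve its subproblem globally, use second-order information, or send the other view many candidate features at once.

We show that none of these devices improves the worst-case rate. To cover them all, we give $X$ to one party and $Y$ to another, and count only the rounds of communication between them. We measure a step $D$ in $A$ by $\|XD\|_F$. For a start with nonpositive objective, the results are as follows.

- Descending to a point that neither view can improve by more than $\eta$ takes $\Theta(r/\eta)$ rounds.
- Descending to an $\epsilon$-stationary point takes $O(r\epsilon^{-2})$ and $\Omega(r^{1/3}\epsilon^{-2})$ rounds. The upper bound has no dependence on conditioning.
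- These two lower bounds use exponentially many features. For $r=1$, we prove that $\Omega(\epsilon^{-2}/\log^3(1/\epsilon))$ rounds are needed even if each message has $\epsilon^{C}\max(p,q)$ bits, for an absolute constant $C$.

The penalty is essential here. Without it, the problem for the variates depends on $X$ only through an $n\times n$ projection matrix, which fits in one long message.

Section 2 reviews related work. Section 3 states the algorithm and the theorems, and Section 4 constructs the hard instances. Section 5 concludes. All proofs are in the Appendix.

## 2 Existing Methods and Lower Bounds

### 2.1 Solving Sparse CCA

A-ManPG is a two-block version of the manifold proximal gradient method [8]. Suo et al. [17] instead minimize alternately over the two blocks of a relaxation of (1.1) with $r=1$. Mai and Zhang [13] alternate penalized least squares problems. In each method, an update of $A$ uses the second view only through $YB$, so all three fit our model. Gao, Ma and Zhou [11] begin with a convex relaxation. They also prove a computational barrier under the planted clique hypothesis, which concerns the sample size rather than the number of iterations.

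### 2.2 Lower Bounds

Carmon et al. [7] prove an $\Omega(\epsilon^{-2})$ gradient lower bound for smooth nonconvex functions. Their instance is a chain in which each coordinate activates the next, and we use the same idea. The recent paper [10] studies this barrier for constrained problems with higher-order smoothness. Simchowitz, El Alaoui and Recht [15] prove tight matrix-vector lower bounds for PCA. Oracle bounds do not apply to our parties, each of whom can read an entire view.

Round lower bounds in distributed optimization include those of Arjevani and Shamir [2] for convex problems and Sun and Hong [16] for nonconvex problems. Their multi-round bounds require the computed points to lie in prescribed linear spans. We make no such assumption.

In communication complexity, Babichenko, Dobzinski and Nisan [5] and Babichenko and Rubinstein [6] bound the total number of bits needed for local search. They do not address the rate in $\epsilon$ for a fixed model such as (1.1). Our communication lemma combines ideas from pointer chasing [14] and from set disjointness under product distributions [4]. Assadi, Chen and Khanna [3] combined pointer chasing with set intersection in a different way. The heavy-tailed scaling in Section 4.2 is borrowed from precision sampling [1].

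## 3 A Unified Analysis of the Number of Rounds

An *instance* consists of $X,Y,\tau$ and a feasible start $(A^0,B^0)$ with $F(A^0,B^0)\le0$. The first party knows $(X,A^0)$ and the second knows $(Y,B^0)$. Both know $\tau$ and the dimensions, and they share random bits. They take turns sending messages of at most $L$ bits, and each message is one *round*. At the end, the first party outputs $A$ and the second outputs $B$.

We say that they *find* a point of a given kind if $(A,B)$ is of that kind and

$$F(A,B)\le F(A^0,B^0). \tag{3.1}$$

Every descent method satisfies (3.1). The condition excludes uninformative stationary points, such as a pair of unrelated features.

At a feasible point, consider the convex subproblem

$$
D^A\in\arg\min_D\ -\langle YB,XD\rangle+\tau\|A+D\|_{2,1}+\tfrac12\|XD\|_F^2,\quad
\text{s.t. } A^\top X^\top XD+D^\top X^\top XA=0. \tag{3.2}
$$

Define $D^B$ symmetrically. A minimizer exists, and $XD^A$ is unique.

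**Definition 3.1.** A feasible pair $(A,B)$ is *$\epsilon$-stationary* if $\|XD^A\|_F\le\epsilon$ and $\|YD^B\|_F\le\epsilon$. It is an *$\eta$-blockwise minimizer* if no feasible change of $A$ alone, or of $B$ alone, lowers $F$ by more than $\eta$.

**Remark 3.2.** Problem (3.2) is the A-ManPG subproblem with unit step size and with $\|D\|_F$ replaced by $\|XD\|_F$. This is the usual intrinsic metric of the generalized Stiefel manifold. The two choices agree when $X^\top X=I$, and ours is unaffected by a common rescaling of $X$, $Y$ and $\tau$. All our stationarity results for (1.1) refer to this metric.

> **Algorithm 1 (A-ManPG in the metric of the variates).**
>
> 1. The parties exchange their initial variates. All transmitted variates are rounded with Frobenius error at most $\epsilon/8$.
> 2. The first party solves (3.2), using the last received approximation of $YB$. If the solution has $\|XD\|_F>\epsilon/2$, it sets $A\leftarrow(A+D)(I_r+D^\top X^\top XD)^{-1/2}$ and sends $XA$. Otherwise it passes.
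> 3. The second party does the same for $B$.
> 4. Steps 2 and 3 are repeated until two consecutive passes occur.

**Theorem 3.3.** *Let $0<\epsilon,\eta\le1$. On every instance, Algorithm 1 finds an $\epsilon$-stationary point within $32r/\epsilon^2+4$ rounds, with messages of $O(nr\log(2nr/\epsilon))$ bits. Exact alternating minimization with rounded messages finds an $\eta$-blockwise minimizer within $8r/\eta+4$ rounds, with messages of $O(nr\log(2nr/\eta))$ bits.*

Our main results are the following lower bounds. Throughout, $c$, $C$ and $\epsilon_0$ are positive absolute constants.

**Theorem 3.4.** *Let $r,L\ge1$ be integers and let $0<\epsilon\le\epsilon_0$. For each task below, there is a distribution of instances on which every protocol with $L$-bit messages succeeds with probability less than $1/2$:*

*(a) finding an $\epsilon$-stationary point within $c\,r^{1/3}/\epsilon^2$ rounds;*

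*(b) finding an $\eta$-blockwise minimizer within $c\,r/\eta$ rounds, where $\eta=\epsilon^2/2$.*

*In these instances the columns of $X$ and $Y$ are centered and have unit norm. Both $n$ and $\log(p+q)$ are at most $(r/\epsilon)^C\log(2L)$.*

**Theorem 3.5.** *Let $r=1$, $L\ge1$ and $0<\epsilon\le\epsilon_0$. There is a distribution of instances with*

$$p,q\le\epsilon^{-C}L,\qquad n\le\epsilon^{-C}\log(2L),$$

*on which every protocol with $L$-bit messages and at most $c\,\epsilon^{-2}/\log^3(1/\epsilon)$ rounds finds an $\epsilon$-stationary point with probability less than $1/2$.*

**Remark 3.6.** Suppose an algorithm reads the columns of $X$ and then those of $Y$ in repeated passes, keeping $L$ bits between columns. Each pass can be simulated by two rounds. Theorem 3.5 therefore also bounds the number of passes, however the algorithm uses its memory.

The same proof gives a round lower bound for smooth distributed optimization with no span assumption. It matches the rate of gradient descent.

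**Corollary 3.7.** *Suppose the parties hold $\varphi_1,\varphi_2:\mathbb R^n\to\mathbb R$ with $\beta$-Lipschitz gradients, and $\varphi=\varphi_1+\varphi_2$ satisfies $\varphi(0)-\inf\varphi\le\Delta$. Let $N=\beta\Delta/\epsilon^2\ge C$. In dimension $n=O(N\log(NL))$, any protocol with $L$-bit messages needs $cN$ rounds in the worst case for the second party to output, with probability at least $1/2$, a point $w$ with $\|\nabla\varphi(w)\|\le\epsilon$.*

### 3.1 A Hidden Path

Let $T\ge4$ be even, and let $\mathcal S_0,\dots,\mathcal S_T$ be mutually orthogonal copies of $\mathbb R^d$. A *name* in $\mathcal S_k$ is a vector whose coordinates are $\pm d^{-1/2}$. Draw independent uniform names $v_k\in\mathcal S_k$.

For each *level* $k=1,\dots,T$ we form a table of vectors $c_{k,i}\in\mathcal S_{k-1}\oplus\mathcal S_k$. Its *true entry* is $c_k^*=(v_{k-1},v_k)$. Table 1 contains only its true entry. Every other table has $P$ entries. The true entry occupies a uniformly random position, and the other entries are pairs of independent uniform names. The first party receives the odd tables and the second receives the even tables.

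The parties can follow the true entries at one level per round. They cannot skip ahead.

**Lemma 3.8.** *There is an absolute constant $C_1$ such that the following holds for $d\ge7$ and $P\ge C_1T^6L$. After at most $T-3$ rounds with $L$-bit messages, the second party can output $c_T^*$ with probability at most $1/5$.*

Let $\kappa>0$ be a sufficiently small absolute constant. In the constructions and proofs, constants in $O(\cdot)$ do not depend on $\kappa$. Call the tables *separated* if any two independently drawn names have inner product at most $\kappa$ in absolute value. We always take

$$P=\lceil C_1T^6L\rceil,\qquad d=\lceil C\kappa^{-2}\log(rTP)\rceil. \tag{3.3}$$

By Hoeffding's inequality, $r$ independent hidden paths are all separated with probability at least $0.99$.

The next lemma shows that local optimality at every level reveals the end of the path.

**Lemma 3.9.** *Suppose the tables are separated. Let $f_k$ be a convex combination of the entries of table $k$, and put $f_{T+1}=0$. Suppose that for each $2\le k\le T$ there is $\nu_k$ with $|\nu_k|\le1/10$ and*

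$$\langle f_{k-1}+f_{k+1}-\nu_kf_k,\ c_k^*-f_k\rangle\le O(\kappa). \tag{3.4}$$

*Then $\langle f_T,c_T^*\rangle\ge3/2-O(\kappa)$, while $|\langle f_T,c_{T,i}\rangle|\le1/2+O(\kappa)$ for every other entry.*

## 4 Hard Instances

In both constructions we take $\tau=10^{-4}$.

### 4.1 Sparse CCA: Matrix Case

Put $\delta=\epsilon/(\kappa\sqrt r)$. Let $T$ be the largest even integer for which

$$
\gamma:=T\delta^2\le
\begin{cases}\kappa^2r^{-2/3}&\text{in case (a)},\\ \kappa^2&\text{in case (b)}.\end{cases} \tag{4.1}
$$

The sample space is the orthogonal sum of $r$ *copies* of $\mathbb R^2\oplus\mathcal S_0\oplus\dots\oplus\mathcal S_T$ and two *spare* spaces $\mathbb R^r$, one for each view. Each copy has its own independent hidden path. In the plane $\mathbb R^2$ of copy $j$, choose unit vectors $e_j,e_j'$ with $\langle e_j,e_j'\rangle=3\tau$.

For every choice of one entry from each of its tables, a view receives one column in copy $j$:

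$$
e_j+\delta\sum_{k\text{ odd}}c_{k,i_k}\ \text{ in }X,\qquad
e_j'+\delta\sum_{k\text{ even}}c_{k,i_k}\ \text{ in }Y. \tag{4.2}
$$

These columns have norm $\sqrt{1+\gamma}$. We also give each view a $1/2$-net of the unit sphere of its spare space, scaled to the same norm. The net has at most $5^r$ points. Every unit vector in the spare space is a combination of these columns with coefficients of $\ell_1$ norm at most 2.

The $j$th columns of $A^0$ and $B^0$ select the first column of copy $j$, with coefficient $(1+\gamma)^{-1/2}$. This start is feasible, and

$$F(A^0,B^0)\le-\tau r+2\gamma r<0. \tag{4.3}$$

Dividing $X,Y,\tau$ by $\sqrt{1+\gamma}$ standardizes the columns, and the isometry $z\mapsto(z,-z)/\sqrt2$ centers them. Both operations give equivalent problems, so we analyze (4.2) directly.

### 4.2 Sparse CCA: Vector Case

To reduce the number of features, we now use one column per table entry. A solution could then concentrate its variance on a few levels. We prevent this with auxiliary features whose penalty grows when any level becomes large.

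Put $\ell=\log(1/\epsilon)$, $\delta=\epsilon/\kappa$ and $C_0=10^5$. Let $T$ be the largest even integer not exceeding $\delta^{-2}\ell^{-3}$. We use one hidden path and unit vectors $e,e'$ as above. We describe $X$. The matrix $Y$ is built in the same way from $e'$ and the even tables.

Let $\bar\sigma=\delta^{-1}\ell^{-3/2}$. For odd $k$, take independent variables $\sigma_k\in[1,\bar\sigma]$ with $\Pr(\sigma_k\ge t)=t^{-2}$ for $1\le t\le\bar\sigma$. Then $\mathbb E\sigma_k^2=1+2\log\bar\sigma=O(\ell)$. Take independent standard Gaussian vectors $g_k\in\mathcal S_{k-1}\oplus\mathcal S_k$, and define

$$\xi=C_0\sum_{k\text{ odd}}\sigma_kg_k,\qquad \Phi(a,f)=\mathbb E\,|a+\delta\langle\xi,f\rangle|.$$

Consider the empirical version of $\Phi$ based on $m$ samples. By symmetrization and contraction, its expected uniform error on $\{|a|\le2,\ \delta\|f\|\le2\}$ is $O(\sqrt{Td\ell/m})$. We can therefore fix $\xi_1,\dots,\xi_m$, with $m\le\epsilon^{-9}d$, for which the error is at most $\delta^3$.

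The variables are $u=(a,(z_{k,i}),(y_h)_{h\le m})$. Write $f_k=\sum_iz_{k,i}c_{k,i}$ and $f=\sum_{k\text{ odd}}f_k$. Define

$$
Xu=\Big(ae+\delta f;\ \ \delta^{-3}\big(\textstyle\sum_iz_{k,i}-a\big)_{k};\ \ \delta^{-3}\big(y_h-a-\delta\langle\xi_h,f\rangle\big)_h\Big), \tag{4.4}
$$

$$
\operatorname{Pen}(u)=\ell^2\delta^2\big(|a|+\|z\|_1\big)+\frac{\tau}{m}\|y\|_1.
$$

The last two blocks of (4.4) lie in coordinates where $Y$ vanishes. Rescaling the variables turns $\operatorname{Pen}$ into $\tau\|\cdot\|_1$ and does not affect Definition 3.1. Whenever $\|Xu\|\le2$,

$$
\sum_iz_{k,i}=a+O(\delta^3),\qquad
\operatorname{Pen}(u)=\ell^2\delta^2(|a|+\|z\|_1)+\tau\Phi(a,f)+O(\delta^3). \tag{4.5}
$$

For the start, set $a=z_{k,1}=1$ and all other $z_{k,i}=0$. Choose $y$ so that the last block of (4.4) vanishes, and normalize.

## 5 Conclusion

We determined the worst-case number of rounds needed to descend to an approximate blockwise minimizer of sparse CCA. For a fixed number of canonical pairs, we did the same for approximate stationarity in the metric of the variates. Simple alternating methods attain both bounds.

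Three questions remain. For stationarity, the dependence on $r$ lies between $r^{1/3}$ and $r$. We do not know whether the logarithm in Theorem 3.5 is necessary. Finally, our instances have strongly correlated features, and faster protocols may exist for well-conditioned views.

## Appendix A. Preliminaries on the Subproblem

Let $E=XD^A$. Then $E$ is the proximal point of $YB$ for the convex function

$$Z\mapsto\min\{\tau\|A+D\|_{2,1}: XD=Z\},$$

restricted to tangent directions. Hence $E$ is a nonexpansive function of $YB$. Comparing with $Z=0$ in the optimality condition gives

$$-\langle YB,E\rangle+\tau\|A+D^A\|_{2,1}\le\tau\|A\|_{2,1}-\|E\|_F^2. \tag{A.1}$$

Tangency gives $(XA+E)^\top(XA+E)=I+E^\top E$, so $A^+=(A+D^A)(I+E^\top E)^{-1/2}$ is feasible. Right multiplication by a contraction does not increase $\|\cdot\|_{2,1}$. In the nuclear norm,

$$\|XA^+-(XA+E)\|_*=\operatorname{Tr}\big((I+E^\top E)^{1/2}-I\big)\le\tfrac12\|E\|_F^2. \tag{A.2}$$

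Since $YB$ has spectral norm 1, we obtain $F(A^+,B)\le F(A,B)-\frac12\|E\|_F^2$. In particular, every $\eta$-blockwise minimizer is $\sqrt{2\eta}$-stationary.

**Proof of Theorem 3.3.** Let $\hat E$ be the step computed from the rounded variates. If $\|\hat E\|_F>\epsilon/2$, then (A.1) and (A.2) show that $F$ decreases by at least

$$\tfrac12\|\hat E\|_F^2-\tfrac{\epsilon}{8}\|\hat E\|_F\ge\epsilon^2/16.$$

As $-r\le F\le0$, there are at most $16r/\epsilon^2$ moves. Each is preceded by at most one pass. After two consecutive passes, nonexpansiveness shows that both exact steps have norm at most $\epsilon$.

For exact alternating minimization, round with Frobenius error $\eta/(8\sqrt r)$. Every computed improvement is then accurate to $\eta/4$. Let a party move only if its computed improvement exceeds $\eta/2$. Each move gains more than $\eta/4$, and two consecutive passes certify an $\eta$-blockwise minimizer. The message lengths follow because the entries of the variates lie in $[-1,1]$. ∎

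For an $\epsilon$-stationary pair with $\epsilon\le1$, we use the notation

$$\tilde A=A+D^A,\quad \tilde B=B+D^B,\quad U=X\tilde A,\quad V=Y\tilde B,\quad E=XD^A,\quad E'=YD^B.$$

Rows of matrices are treated as vectors in $\mathbb R^r$.

**Lemma A.1.** *We have $U^\top U=I+E^\top E$ and $F(\tilde A,\tilde B)\le F(A,B)$. There is a symmetric $\Lambda$ such that*

$$W:=V-U\Lambda+E\Lambda-E-E'\quad\text{satisfies}\quad X^\top W\in\tau\,\partial\|\tilde A\|_{2,1}. \tag{A.3}$$

*Let $\Gamma=\tau\sum_i\tilde A_i\tilde A_i^\top/\|\tilde A_i\|$, summed over the nonzero rows. In every unitarily invariant norm,*

$$\|\Lambda\|\le\|U^\top(V-E-E')\|+\|\Gamma\|. \tag{A.4}$$

*The same statements hold with the views exchanged.*

**Proof.** Adding (A.1) for the two views gives

$$F(\tilde A,\tilde B)-F(A,B)\le-\|E\|_F^2-\|E'\|_F^2-\langle E,E'\rangle\le0.$$

The optimality condition of (3.2) is (A.3), with $W=YB-XA\Lambda-E$. It implies $U^\top W=\Gamma$, that is,

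$$(I+E^\top XA)\Lambda=U^\top(V-E-E')-\Gamma.$$

The matrix $E^\top XA$ is skew-symmetric, so the singular values of $I+E^\top XA$ are at least 1. This pro(A.4) follows. ∎

## Appendix B. Analysis of the Hidden Path

**Proof of Lemma 3.8.** By averaging, we may assume that the protocol is deterministic. Let the second party also announce the first seven signs of its guess for $v_T$. After adding empty messages, we have a transcript $M=(M_1,\dots,M_{T-1})$ in which $M_k$ is sent by the owner of table $k$. Each $M_k$ takes at most $2^{L+8}$ values. We compare the law of $(v,M)$ with a law $Q$ under which $v_T$ is independent of $M$.

Call a party's input *consistent* with a partial transcript if it produces that party's messages in response to the other party's messages. For fixed $(v,M)$, consider the input of the owner of table $k$, conditioned only on its true entries at levels at most $k$. Define:

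- $\alpha_k$ as the probability that this input is consistent with $M_1,\dots,M_k$;
- $\beta_k$ as the probability that it is consistent with $M_1,\dots,M_{k-2}$.

Put $\alpha_{-1}=\alpha_0=1$ and $\rho_k=\beta_k/\alpha_{k-2}$. Note that $\sum_{M_k}\alpha_k=\beta_k$ and $\rho_1=\rho_2=1$.

Under $Q$, the names $v_k$ are independent and uniform, and $M_k$ is drawn with conditional probabilities $\alpha_k/\beta_k$. If $\beta_k=0$, choose a fixed message and set $\rho_k=0$. Given $v$, the two actual inputs are independent. Wherever the factors below are positive, telescoping therefore gives

$$\Pr(v,M)=\Pr(v)\,\alpha_{T-1}\beta_T=Q(v,M)\prod_{k=1}^T\rho_k. \tag{B.1}$$

Let $\theta=1/(20T)$. Call index $k$ *bad* if $\rho_k<1-\theta$, or if $k<T$ and $\alpha_k<\theta2^{-L-8}\beta_k$. The second event has $Q$-probability at most $\theta$.

To bound the first event for $k\ge3$, condition on $(v_{\le k-2},M_{\le k-2})$, and suppose that no index up to $k-2$ is bad. Then

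$$\alpha_{k-2}\ge(\theta2^{-L-9})^{T/2},\qquad\text{so}\qquad \log(1/\alpha_{k-2})=O(T^2L).$$

Under $Q$, the pair $(v_{k-1},v_k)$ is still uniform. By Bayes' rule, $\rho_k$ as a function of this pair is a probability density relative to the uniform law. It is the density of the true entry of table $k$, given its owner's earlier true entries and consistency with $M_{\le k-2}$.

Before conditioning on consistency, table $k$ consists of $P$ independent uniform pairs. The position of its true entry is uniform and independent of the owner's input. Conditioning gives the table relative entropy at most $\log(1/\alpha_{k-2})$, and leaves this position independent.

Relative entropy with respect to a product law is superadditive and convex. The true entry thus has relative entropy at most $P^{-1}\log(1/\alpha_{k-2})$. By the inequalities of Pinsker and Markov, the conditional probability of $\rho_k<1-\theta$ is at most

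$$\theta^{-1}\,O\big(\sqrt{T^2L/P}\big)\le\theta,$$

provided that $C_1$ is large enough.

Summing over the first bad index shows that, with $Q$-probability at least $1-2T\theta=0.9$, no index is bad. On this event the product in (B.1) is at least $0.95$. Under $Q$, the announced signs are correct with probability $1/128$. Their actual probability of being wrong is therefore at least $0.95\,(0.9-1/128)>4/5$. ∎

**Proof of Lemma 3.9.** Let $t_{k,i}$ be the weights defining $f_k$, and let $t_k$ be the weight of the true entry. Thus $t_1=1$, and we put $t_{T+1}=0$. Separation gives

$$
\begin{aligned}
\langle f_{k-1}+f_{k+1},c_k^*-f_k\rangle&=(t_{k-1}+t_{k+1})(1-t_k)+O(\kappa),\\
\langle f_k,c_k^*-f_k\rangle&=2\Big(t_k-\sum_it_{k,i}^2\Big)+O(\kappa).
\end{aligned}
$$

Since $|t_k-\sum_it_{k,i}^2|\le1-t_k$, inequality (3.4) implies

$$(t_{k-1}-1/5)(1-t_k)\le O(\kappa).$$

For small $\kappa$, induction yields $t_k\ge3/4$ for every $k\le T$. Finally, $\langle f_T,c_{T,i}\rangle=2t_{T,i}+O(\kappa)$. ∎

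## Appendix C. Proofs of the Lower Bounds

### C.1 The Matrix Case

Take an instance from Section 4.1 and a pair $(A,B)$ that solves the relevant task. In both cases this pair is $\epsilon$-stationary, so Lemma A.1 applies. We will use

$$\|U\|_2,\|V\|_2\le\sqrt2,\qquad \epsilon^2\le\gamma r,\qquad \sqrt\gamma\le\kappa.$$

The penalty is invariant under rotations of the canonical pairs, so a solution need not assign one pair to each copy. We first show that most copies nevertheless behave like separate vector problems.

Let $a_j$ be the sum of the rows of $\tilde A$ belonging to copy $j$, and let $s_j$ be the sum of their norms. Define $b_j,s_j'$ in the same way from $\tilde B$. Put

$$
\begin{aligned}
x_j&=s_j-\|a_j\|+s_j'-\|b_j\|,&
y_j&=(\|a_j\|^2-1)_++(\|b_j\|^2-1)_+,\\
\psi_j&=\langle a_j,b_j\rangle,&
\omega_j&=x_j+y_j+|1-\psi_j|.
\end{aligned}
$$

Let $\omega_0$ be the sum of the norms of all rows belonging to spare columns.

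**Lemma C.1.** *We have $\sum_{j=0}^r\omega_j=O(\gamma r)$ and $\|U^\top V\|_*\le3\tau r+O(\gamma r)$.*

**Proof.** The vectors $e_j$ are orthonormal and $a_j=U^\top e_j$. Hence

$$\sum_ja_ja_j^\top\preceq U^\top U\preceq2I. \tag{C.1}$$

For any set $J$ of copies, $\sum_{j\in J}\|a_j\|^2$ is at most the sum of the $|J|$ largest eigenvalues of $I+E^\top E$. This is at most $|J|+\epsilon^2$. The same holds for the $b_j$, so $\sum_jy_j\le2\epsilon^2$.

The parts of $U$ and $V$ in copy $j$ have the form $e_ja_j^\top+N_j$ and $e_j'b_j^\top+N_j'$. Here $\|N_j\|_*\le\sqrt\gamma\,s_j$ and $\|N_j'\|_2\le\min(\sqrt2,\sqrt\gamma\,s_j')$. Also $s_j+s_j'\le x_j+3$. Treating $x_j\le3$ and $x_j>3$ separately gives, for small $\kappa$,

$$\|N_j^\top N_j'\|_*\le9\gamma+\tau x_j/2. \tag{C.2}$$

Now $U^\top V=\sum_j(3\tau a_jb_j^\top+N_j^\top N_j')$. We also have $\|a_j\|+\|b_j\|\ge2\min(\psi_j,1)$ and $\psi_j\le\|a_j\|\|b_j\|\le1+y_j/2$. Therefore

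$$F(\tilde A,\tilde B)\ge-\tau r+\tau\omega_0+\tau\sum_{j=1}^r\big[(1-\psi_j)_++x_j/2\big]-O(\gamma r).$$

Comparing this with (3.1) and (4.3) proves the first claim. The second follows by summing (C.2). ∎

**Lemma C.2.** *The multiplier of either view satisfies*

$$\sqrt\gamma\,\|\Lambda\|_2=O(\kappa),\qquad \|\Lambda\|_F=O(\sqrt r),\qquad \|\Lambda\|_*\le r/1000.$$

**Proof.** Since $F(\tilde A,\tilde B)\le0$, we have $\|\Gamma\|_*=\tau\|\tilde A\|_{2,1}\le\langle U,V\rangle$. Moreover, $\|U^\top(E+E')\|_*=O(\sqrt r\,\epsilon)=O(\kappa r)$. Lemma C.1 and (A.4) give

$$\|\Lambda\|_*\le6\tau r+O(\kappa r)\le r/1000.$$

By (A.4), it suffices to prove the other two bounds for $\Gamma$.

*Case (a).* Suppose that $\omega_j\le1/10$, and put $\hat a=a_j/\|a_j\|$. Then $\|a_j\|\ge0.8$ and $s_j\le1.2$. Write the nonzero rows in copy $j$ as $w_io_i$, with $w_i>0$ and $\|o_i\|=1$. We have

$$o_io_i^\top\preceq2\hat a\hat a^\top+2(o_i-\hat a)(o_i-\hat a)^\top,\qquad \sum_iw_i\|o_i-\hat a\|^2=2(s_j-\|a_j\|).$$

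The contribution of this copy to $\Gamma/\tau$ is thus at most $4a_ja_j^\top$ plus a positive semidefinite matrix of trace at most $4x_j$.

Any other copy contributes trace $s_j\le x_j+2=O(\omega_j)$. The spare rows contribute trace at most $\omega_0$. By (C.1) and Lemma C.1,

$$0\preceq\Gamma\preceq8\tau I+\Gamma',\qquad \Gamma'\succeq0,\qquad \operatorname{Tr}\Gamma'=O(\gamma r).$$

Hence $\|\Gamma\|_2=O(1+\gamma r)$ and $\|\Gamma\|_F=O(\sqrt r+\gamma r)$. Both claims follow from $\gamma\le\kappa^2r^{-2/3}$.

*Case (b).* We show that a large eigenvalue of $\Gamma$ would allow an improvement in $A$. Fix a unit vector $h\in\mathbb R^r$, and put

$$\Pi=I-hh^\top,\qquad A_1=\tilde A\Pi\,(I+\Pi E^\top E\Pi)^{-1/2}.$$

Then $(XA_1)^\top XA_1=\Pi$. As in (A.2), $\|XA_1-U\Pi\|_*\le\epsilon^2/2$. Applying $\sqrt{1-t}\le1-t/2$ to each row gives

$$\tau\|A_1\|_{2,1}\le\tau\|\tilde A\|_{2,1}-\tfrac12h^\top\Gamma h.$$

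The matrix $XA_1$ has rank $r-1$. Some unit vector in the first spare space is therefore orthogonal to its range. Write this vector as $X\zeta$, with $\|\zeta\|_1\le2$. Then $A_1+\zeta h^\top$ is feasible, and $X\zeta$ is orthogonal to the range of $Y$. Using (A.1), we find

$$F(A_1+\zeta h^\top,B)\le F(A,B)+\sqrt2+\epsilon^2/2+2\tau-\tfrac12h^\top\Gamma h.$$

The left side is at least $F(A,B)-\eta$. Hence $\|\Gamma\|_2\le6$, which proves both claims. ∎

**Proof of Theorem 3.4.** Suppose that all tables are separated and that the protocol succeeds. By (C.1) and Lemma C.2,

$$\sum_j|a_j^\top\Lambda a_j|\le r/500,\qquad \sum_j\|\Lambda a_j\|^2=O(r).$$

Markov's inequality shows that at least half of the copies have all of the following properties:

1. $\omega_j=O(\gamma)$.
2. The parts of $E$ and $E'$ in copy $j$ have Frobenius norm $O(\epsilon/\sqrt r)=O(\kappa\delta)$.
3. $|a_j^\top\Lambda a_j|\le1/10$ and $\|\Lambda a_j\|=O(1)$, and likewise for $b_j$ and the second multiplier.

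Fix such a copy and drop the index $j$. The numbers $\|a\|,\|b\|,\langle a,b\rangle,s,s'$ all equal $1+O(\gamma)$.

For an odd level $k$, let $z_i$ be the sum of the rows of $\tilde A$ whose columns use entry $c_{k,i}$. Then $\sum_iz_i=a$, and $\bar s:=\sum_i\|z_i\|$ lies between $\|a\|$ and $s$. By the Cauchy–Schwarz inequality,

$$\sum_i\Big\|z_i-\|z_i\|\frac{a}{\|a\|}\Big\|\le\sqrt{2\bar s(\bar s-\|a\|)}=O(\sqrt\gamma).$$

Define the convex combination $f_k=\sum_i(\|z_i\|/\bar s)c_{k,i}$. With errors measured in Frobenius norm, the level-$k$ part of $U$ is

$$\delta\sum_ic_{k,i}z_i^\top=\delta\big(f_ka^\top+O(\sqrt\gamma)\big). \tag{C.3}$$

For even $k$, define $f_k$ in the same way from $\tilde B$. Then (C.3) holds with $V,b$ in place of $U,a$.

Now let $k\ge3$ be odd. Move each row of $\tilde A$ in this copy to the column that uses $c_k^*$ and has the same entries at all other levels. Add together rows that arrive at the same column. The penalty does not increase, and $U$ changes by $\delta H$, where

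$$H=(c_k^*-f_k)a^\top+O(\sqrt\gamma)$$

is supported on level $k$. By (A.3), $\langle W,H\rangle\le0$. We estimate its three parts using (C.3) and Lemma C.2:

$$
\begin{aligned}
\langle V,H\rangle&=\delta\langle f_{k-1}+f_{k+1},c_k^*-f_k\rangle+O(\kappa\delta),\\
\langle U\Lambda,H\rangle&=\delta\,(a^\top\Lambda a)\langle f_k,c_k^*-f_k\rangle+O(\kappa\delta),\\
|\langle E\Lambda-E-E',H\rangle|&\le O(\kappa\delta)\big(\|H\Lambda\|_F+\|H\|_F\big)=O(\kappa\delta).
\end{aligned}
$$

This proves (3.4) for odd $k$. The even levels are symmetric, so Lemma 3.9 applies.

The level-$T$ part of $YB=V-E'$ is $\delta(f_Tb^\top+O(\kappa))$. The true entry therefore maximizes $\|(YB)^\top c_{T,i}\|$, which the second party can compute on its own.

If the protocol succeeded with probability at least $1/2$, this rule would be correct for some fixed copy with probability at least $(0.5-0.01)/2>1/5$. The parties can generate the other copies from shared randomness. By Lemma 3.8, the protocol must use more than $T-3$ rounds. The stated bounds now follow from (3.3), (4.1), $n=O(rTd)$ and $p,q\le rP^{T/2}+5^r$. ∎

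### C.2 The Vector Case

We use the notation of Section 4.2. Limits are taken as $\epsilon\to0$ with $\kappa$ fixed, and are uniform in $L$.

**Lemma C.3.** *Let $f=\sum_{k\text{ odd}}f_k$, with $f_k\in\mathcal S_{k-1}\oplus\mathcal S_k$.*

*(i) $\Phi(a,f)$ is at least each of $|a|$, $\,0.79\,C_0\delta\|f\|$ and $\Phi(a,f-f_k)$.*

*(ii) If $|a|\ge1/2$ and all $\|f_k\|\le2$, then $\Phi(a,f)\le|a|+\delta^3$.*

*(iii) If $|a|\ge1/2$ and $\zeta\in\mathcal S_{k-1}\oplus\mathcal S_k$ has norm at most 2, then*

$$\Phi(a,f-f_k+\zeta)-\Phi(a,f-f_k)=O(\delta^2\ell).$$

**Proof.** If $Z'$ is symmetric and independent of $Z$, then

$$\mathbb E|Z+Z'|=\mathbb E\max(|Z|,|Z'|)=\mathbb E|Z|+\mathbb E(|Z'|-|Z|)_+. \tag{C.4}$$

Given the $\sigma_k$, the variable $\delta\langle\xi,f\rangle$ is a centered Gaussian with variance $C_0^2\delta^2\sum_k\sigma_k^2\|f_k\|^2$. Since $\sigma_k\ge1$, part (i) follows.

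For (ii), apply the Chernoff bound to the variables $\sigma_k^2/\bar\sigma^2\in[0,1]$. Except with probability $\epsilon^{20}$,

$$\sum_k\sigma_k^2\le2\,\mathbb E\sum_k\sigma_k^2+20\ell\bar\sigma^2=O(\delta^{-2}\ell^{-2}).$$

The conditional variance is then $O(\ell^{-2})$. Hence $\Pr(\delta|\langle\xi,f\rangle|>1/2)\le2\epsilon^{20}$ for small $\epsilon$. The unconditional variance is $O(1)$, so (C.4) and the Cauchy–Schwarz inequality give (ii).

For (iii), take $Z=a+\delta\langle\xi,f-f_k\rangle$ and $Z'=\delta\langle\xi,\zeta\rangle$. Every centered Gaussian density is at most 1 outside $(-1/4,1/4)$. Consequently $\Pr(|Z|\le t)\le4t$ for all $t>0$. The last term in (C.4) is thus at most $2\,\mathbb EZ'^2=O(\delta^2\ell)$. ∎

**Proof of Theorem 3.5.** By (4.5) and Lemma C.3(ii), the start has objective $-\tau+o(1)$. Suppose the tables are separated and the protocol succeeds. Apply Lemma A.1. Let $(a,z,y)$ be the variables of $\tilde A$, and let $b$ be the counterpart of $a$ in $\tilde B$. Write $f'$ for the sum of the even levels, $\Phi$ and $\Phi'$ for the values of the two auxiliary penalties, and

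$$w=\delta\|f\|\le2,\qquad w'=\delta\|f'\|\le2.$$

*Step 1: consequences of descent.* Lemma C.3(i), applied separately for $w\le5/C_0$ and $w>5/C_0$, gives

$$\tau\Phi-w^2/2\ge\tau|a|-13/C_0^2.$$

The same holds for the second view. Since $|\langle U,V\rangle-3\tau ab|\le ww'$, condition (3.1) implies

$$-3\tau ab+\tau(|a|+|b|)\le-\tau+26/C_0^2+o(1).$$

Here $a^2,b^2\le1+\epsilon^2$ and $|a|+|b|\ge2\min(ab,1)$, so $ab\ge0.99$. After a common change of sign, $a,b\in[0.98,1.01]$.

Lemma C.3(i) also gives $\tau\Phi\ge3w^2$, and hence $ww'\le\tau(\Phi+\Phi')/6$. The two penalties sum to at most $\langle U,V\rangle$. It follows that

$$0\le\langle U,V\rangle\le3.1\tau+\tfrac16\langle U,V\rangle+o(1).$$

Thus $\langle U,V\rangle\le3.8\tau$. By (4.5) and (A.4), both views satisfy

$$\Phi\le4,\qquad C_0w\le6,\qquad |\Lambda|\le8\tau. \tag{C.5}$$

*Step 2: a variation at one level.* By symmetry we describe an odd level $k$. Put

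$$s_k=\sum_iz_{k,i}=a+O(\delta^3),\qquad \lambda_k=\sum_i|z_{k,i}|-s_k\ge0.$$

Replace the coefficients at this level by the single coefficient $s_k$ on $c_k^*$. Adjust $y$ to keep the last block of (4.4) unchanged. Then $U$ changes by $\delta H$, where $H=s_kc_k^*-f_k$, and its norm remains at most 2. By (A.3) and (4.5),

$$
\delta\langle W,H\rangle\le-\ell^2\delta^2\lambda_k+\tau\big[\Phi(a,f-f_k+s_kc_k^*)-\Phi(a,f)\big]+O(\delta^3). \tag{C.6}
$$

Let $R=\max_k\|f_k\|$, taken over both views. The definition of $W$ gives $|\langle W,H\rangle|\le3\delta(R+2)^2$. Lemma C.3(iii) now yields

$$
\ell^2\lambda_k+\tau\delta^{-2}\big[\Phi(a,f)-\Phi(a,f-f_k)\big]\le3(R+2)^2+O(\ell). \tag{C.7}
$$

Both terms on the left are nonnegative.

*Step 3: no level is large.* Suppose $R\ge\ell^{3/2}$, and choose a level $k$ that attains $R$. By (C.5), the number $t=20/(C_0\delta R)$ lies in $[1,\bar\sigma]$.

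In (C.4), take $Z=a+\delta\langle\xi,f-f_k\rangle$ and $Z'=\delta\langle\xi,f_k\rangle$. Since $\mathbb E|Z|\le4$, we have $\Pr(|Z|\le10)\ge0.6$. We also have $\Pr(|Z'|\ge20)\ge0.3\,t^{-2}$. The bracket in (C.7) is therefore at least $t^{-2}$. This gives

$$2500R^2\le3(R+2)^2+O(\ell),$$

which is impossible for small $\epsilon$. Hence $R<\ell^{3/2}$.

Let $\lambda=\max_k\lambda_k$. Since $R\le\sqrt2(\lambda+1.02)$, inequality (C.7) gives $\ell^2\lambda\le O(\ell^{3/2})(\lambda+1)$. Thus $\lambda=o(1)$ and $R\le2$.

*Step 4: following the path.* There are now convex combinations $\hat f_k$ of the table entries such that $f_k=a\hat f_k+o(1)$ for odd $k$ and $f_k=b\hat f_k+o(1)$ for even $k$. By Lemma C.3(i) and (ii), the bracket in (C.6) is at most $\delta^3$. Dividing (C.6) by $ab\delta^2$ gives, for odd $k\ge3$,

$$\big\langle\hat f_{k-1}+\hat f_{k+1}-(\Lambda a/b)\hat f_k,\ c_k^*-\hat f_k\big\rangle\le O(\kappa).$$

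The even levels are symmetric. By (C.5), Lemma 3.9 applies, and the second party recovers $c_T^*$ by maximizing $|\langle YB,c_{T,i}\rangle|$.

By Lemma 3.8, a protocol with at most $T-3$ rounds succeeds with probability at most $0.21$. Finally, $p,q\le TP+m+1$ and $n=O(Td+m)$, which gives the stated dimensions. ∎

### C.3 Smooth Functions

**Proof of Corollary 3.7.** Take one hidden path. Let $K_1$ and $K_2$ be the Minkowski sums of the convex hulls of the odd and the even tables, respectively. Define

$$\varphi_i(w)=\tfrac12\operatorname{dist}(w,K_i)^2-\tfrac14\|w\|^2.$$

The gradient $w/2-\operatorname{Proj}_{K_i}w$ is $1/2$-Lipschitz. Moreover,

$$\varphi(w)=\min_{x\in K_1,\,y\in K_2}\ \tfrac12\|w-x-y\|^2-\langle x,y\rangle.$$

Points of $K_i$ have squared norm at most $T$, so $\varphi(0)-\inf\varphi\le2T$.

Write the two projections of $w$ as $x=\sum_{k\text{ odd}}f_k$ and $y=\sum_{k\text{ even}}f_k$. Then $\nabla\varphi(w)=w-x-y$. For odd $k$, the projection inequality reads

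$$\langle y+\nabla\varphi(w),\ c_k^*-f_k\rangle\le0,$$

and the even levels are symmetric. If $\|\nabla\varphi(w)\|\le\kappa$, this gives (3.4) with $\nu_k=0$. On separated tables, the second party can then compute $y$ and recover $c_T^*$. Lemma 3.8 shows that more than $T-3$ rounds are needed.

To finish, replace $\varphi_i(w)$ by $\beta s^2\varphi_i(w/s)$, where $s=\epsilon/(\beta\kappa)$. Take $T$ to be the largest even integer not exceeding $\kappa^2N/2$. ∎
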